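\documentclass[11pt]{article}
\usepackage{fullpage,mathtools,amssymb,amsthm,hyperref}

\title{The Memory Cost of Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\calerr}{\mathrm{calerr}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\game}{\textsf{Sign-Preservation}}
\newcommand{\tO}{\tilde O}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}

\begin{document}
\maketitle

\begin{abstract}
A forecaster assigns a probability to each of $T$ bits before seeing it, and is scored by its $\ell_1$ calibration error. The optimal error is now known to be $T^{\gamma^*+o(1)}$, where $0.58008<\gamma^*<0.60791$ is determined by the \game{} game of Qiao and Valiant. Forecasters beat the classical $T^{2/3}$ rate by remembering their past errors and cancelling them later. We ask how much this can achieve when memory is limited.

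We characterize the entire tradeoff. For every $\sigma>0$, the optimal expected error of a forecaster with $T^\sigma$ bits of memory on the worst bit sequence is $T^{\theta(\sigma)+o(1)}$, where $\theta(\sigma)$ is given by a six-variable concave program involving three \game{} games. The exponent does not improve if the forecaster is told the true probability of each bit. The curve starts as $\frac23-(\frac23+o(1))\sigma/\log_2(1/\sigma)$, never falls below $\frac23-\frac\sigma2$, and decreases strictly until it reaches $\gamma^*$ at a threshold $\sigma^*>0.177$. The lower bound uses a \emph{replay} argument, which forces a forecaster either to abandon its errors or to enlarge them. The matching forecaster shows that these two options are all that is needed.
\end{abstract}

\section{Introduction}
In online binary prediction, a forecaster announces $p_t\in[0,1]$ and then sees a bit $b_t$, for $t=1,\dots,T$. Its bias at the value $p$ and its \emph{calibration error} are
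\[
 \Delta_p(t)=\sum_{i\le t:\,p_i=p}(b_i-p),\qquad \calerr(t)=\|\Delta(t)\|_1=\sum_p|\Delta_p(t)|.
\]
An expected error of $O(T^{2/3})$ is achievable on every sequence~\cite{FV98,Hart}. This is also the rate of a truthful forecaster, which knows the probability of each bit and reports it after rounding.

Qiao and Valiant~\cite{QV21} pointed out why $T^{2/3}$ need not be a lower bound. A forecaster can \emph{cover up} a positive bias at $p$ by predicting $p$ again when the true probability is smaller. They introduced the \game{} game to measure how many errors escape such cover-ups, and proved an $\Omega(T^{0.528})$ lower bound. Dagan et al.~\cite{DDF25} showed that cover-ups do beat $T^{2/3}$. Noarov~\cite{Noa26} and Zou~\cite{Zou26} then proved that the game determines the optimal exponent $\gamma^*$.

To cover up an error, the forecaster has to know where it is. The gap between $2/3$ and $\gamma^*$ should therefore be paid for in memory. We determine the price of every exponent in this range.

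\subsection{The Bounded-Memory Setting}
A forecaster with $s$ bits of memory carries a state in $\{0,1\}^s$ from one step to the next. Its prediction is an arbitrary function of $t$, the state, and a random string. Its next state may also depend on $b_t$. Our lower bound lets the forecaster reread the random string for free, while our upper bound needs only fresh coins. We write $\err(T,s)$ for the infimum, over such forecasters, of $\max_{b\in\{0,1\}^T}\E[\calerr(T)]$. Thus the adversary is oblivious.

An \emph{informed} forecaster faces independent bits with fixed means $e_1,\dots,e_T$, and is told $e_t$ at the start of step $t$. Its error is the maximum of $\E[\calerr(T)]$ over the means. Lower bounds for informed forecasters also apply to $\err(T,s)$.

\subsection{Obstacles Against a Tight Tradeoff}
It is tempting to identify memory with the number of preserved signs in the game. The following examples show what this misses. In each, the bits come in epochs of $K^2$ steps with a common mean, and an epoch leaves a bias of about $\pm K$ within distance $1/K$ of that mean.

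\begin{example}[Forgetting]
The forecaster can drop a bias from memory and pay for it. If it keeps only the $s$ most recent biases, it pays only for those that last long enough to be dropped.
\end{example}

\begin{example}[Filling]
Many scattered positive biases are expensive to remember. But while the true probability lies above all of them, the forecaster can raise every multiple of $1/K$ between them to the same bias. The error is now larger, yet it has a short description and can still be covered up.
\end{example}

\begin{example}[False starts]\label{ex:false}
To obtain a positive bias, the forecaster predicts slightly below the mean. If the epoch ends unexpectedly early, noise may leave a negative bias. These unplanned errors are small, but they can far outnumber the planned ones.
\end{example}

\subsection{Our Results}
Let $T^{F(x,y)+o(1)}$ be the value of \game{} with $T^x$ reusable cells and $T^y$ rounds (see Section~\ref{sec:game}). In this notation, the result of~\cite{Noa26,Zou26} reads $\gamma^*=\max\{x+F(x,y):2x+y=1\}$. Writing $F_i=F(x_i,y_i)$, define
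\begin{equation}\label{eq:program}
\begin{aligned}
 \Theta(\sigma)=\max_{x,y\in\mathbb R_{\ge0}^3}\quad&\sigma+x_1+x_2+x_3+\min(x_1,y_3)\\
 \text{subject to}\quad&\textstyle\sum_{i=1}^3(2x_i+y_i)=1,\qquad F_1+F_2\ge\sigma,\qquad F_2+F_3\ge\sigma,
\end{aligned}
\end{equation}
with $\Theta(\sigma)=-\infty$ if the program is infeasible. Let $\theta(\sigma)=\max(\gamma^*,\Theta(\sigma))$.

\begin{theorem}\label{thm:main}
For every $\sigma>0$, $\err(T,\lfloor T^\sigma\rfloor)=T^{\theta(\sigma)+o(1)}$. The same exponent is optimal for informed forecasters.
\end{theorem}

No closed form for $F$ is known, but the available estimates have explicit consequences.

\begin{corollary}\label{cor:main}
The function $\theta$ has the following properties.
\begin{enumerate}
\item As $\sigma\to0$, $\theta(\sigma)=\frac23-\left(\frac23+o(1)\right)\frac{\sigma}{\log_2(1/\sigma)}$.
\item For all $\sigma>0$, $\theta(\sigma)\ge\frac23-\frac\sigma2$.
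\item There is a $\sigma^*>0.177$ such that $\theta$ is concave and strictly decreasing on $[0,\sigma^*]$ and equals $\gamma^*$ from $\sigma^*$ on.
\end{enumerate}
\end{corollary}

In particular, an informed forecaster with $T^{o(1)}$ bits gains nothing in the exponent by lying, while any polynomial amount of memory gives a polynomial gain. Two techniques drive the proof.

\paragraph{Replay.} Replace a stretch of the input by an independent one that leads between the same two memory states. The forecaster behaves identically afterwards, so it cannot cover up the difference between the two bias vectors. If that difference is usually small, then one of $2^s$ vectors must account for biases at many random locations. This is possible only if the neighborhoods of those locations have been filled. We apply this dichotomy repeatedly, at growing scales.

\paragraph{Hidden starts.} Our forecaster first attaches a surrogate mean to every step, and makes a plan that depends only on these means. It begins each planned operation at a random time that the plan does not depend on. False starts then become rare enough to be stored.

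\subsection{Related Work}
After~\cite{QV21,DDF25}, the numerical bounds on $\gamma^*$ were improved in~\cite{DF26,Che26,Zou26,Noa26}. Zhang~\cite{Zha26} beat $T^{2/3}$ in polynomial time. The closest result on memory is due to Noarov~\cite{Noa26}, whose forecaster attains $\gamma^*$ in $O(T^{1/3})$ space, even against adaptive adversaries. Tradeoffs between memory and regret have been studied for prediction with expert advice~\cite{SWX22,PZ23}.

We use several earlier ideas. Early stopping and the recursive composition of games come from~\cite{QV21}. Giving the two signs reciprocal weights, and composing a game with its mirror image, come from~\cite{Noa26,Zou26}. The coloring in Lemma~\ref{lem:count} is Zou's ``two ages'' filter~\cite[Section 4.1]{Zou26}. Lemma~\ref{lem:oracle} is forecast hedging~\cite{Fos99} with an exponential potential, in the style of~\cite{GJN22}. Replay rests on the cut-and-paste property familiar from communication complexity.

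\subsection{Organization of the Paper}
Section~\ref{sec:game} defines the game, states two reduction theorems, and deduces the results above. Section~\ref{sec:overview} explains where the program~\eqref{eq:program} comes from, and Section~\ref{sec:discuss} lists open questions. The reductions are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}, with some lemmas deferred to the appendix.

\section{Detour: Sign-Preservation with Reuse}\label{sec:game}
The game has $n$ ordered cells and at most $m$ rounds. In each round, player A either stops or chooses any cell, and player F answers with a sign. A ``$+$'' is \emph{preserved} if all later choices are strictly larger, and a ``$-$'' is preserved if all later choices are strictly smaller. Let $\opt(n,m)$ be the number of preserved signs that A can force. This equals the value of the game with reuse in~\cite{DDF25}, since F can answer a request for an occupied cell by copying the sign that is there.

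\subsection{Connection to Bounded-Memory Prediction}
Zou~\cite[Section 3.1]{Zou26} shows that $\beta(a)=\lim_n\log_n\opt(n,\lfloor n^a\rfloor)$ exists and is continuous, concave, and at most $\min(1,a)$. Put $F(x,y)=x\beta(y/x)$ and $F(0,y)=0$. Then $F$ is continuous, concave, superadditive and nondecreasing, and $F(x,y)\le\min(x,y)$. By monotonicity, $\log_T\opt(T^x,T^y)\to F(x,y)$ uniformly on bounded sets.

In the next two theorems, $1/\eta$ is a large integer, $T$ is large in terms of $\eta$ and $\sigma$, and $O(\eta)$ hides an absolute constant.

\begin{theorem}\label{thm:lower}
On any horizon of at least $T^{1+5\eta}$, every informed forecaster with at most $T^{\sigma-4\eta}$ bits has error at least $T^{\Theta(\sigma)-O(\eta)}$.
\end{theorem}

\begin{theorem}\label{thm:upper}
$\err(T,T^{\sigma+O(\eta)})\le T^{\theta(\sigma)+O(\eta)}$.
\end{theorem}

\subsection{Labeling the Rounds}
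The forecaster will need to control both signs at once. Call a round a \emph{suffix minimum} if a ``$+$'' there would be preserved, and a \emph{suffix maximum} if a ``$-$'' would be.

\begin{lemma}\label{lem:label}
There is an online rule, using $O(n\log^2(2nm))$ bits, that gives each round one of $O(\log 2n)$ labels $i$. At all times, at most $2^{i+1}$ suffix minima and at most $2^{-i}\opt(n^2,m^2)$ suffix maxima have label $i$.
\end{lemma}
\begin{proof}
Let $Z=\opt(n^2,m^2)$. Suppose that A can force either $a$ preserved pluses or $b$ preserved minuses. Let A play this strategy inside super-cells, and give each completed inner game the sign of the alternative that occurred. On the super-cells, A plays the mirror strategy, which forces $b$ pluses or $a$ minuses. In either case $ab$ signs are preserved, so $ab\le Z$.

Hence for each $i\ge0$, F has a strategy $\Lambda_i$ that always keeps fewer than $2^i$ pluses and at most $Z/2^i$ minuses. It need only remember the preserved signs and the round number. The newest sign is always preserved, so $\Lambda_0$ always answers ``$-$'', and $\Lambda_i$ always answers ``$+$'' once $2^i>Z$. Run all these strategies, and choose a label $i$ such that $\Lambda_i$ answers ``$-$'' and $\Lambda_{i+1}$ answers ``$+$''.
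\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
The program is feasible exactly for $\sigma\le\bar\sigma=\max\{F(x,y):2x+y=1\}$. On $[0,\bar\sigma]$, $\Theta$ is concave and upper semicontinuous, hence continuous. At $\bar\sigma$, superadditivity forces $x_1=y_1=x_3=y_3=0$, so $\Theta(\bar\sigma)\le\gamma^*$. Therefore $\theta$ is continuous on $[0,\infty)$.

Now let $\eta\to0$ in Theorems~\ref{thm:lower} and~\ref{thm:upper}. The remaining lower bound, $T^{\gamma^*-o(1)}$, holds for informed forecasters with unlimited memory~\cite{Noa26}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
We use four known estimates: $\gamma^*>0.58008$~\cite{Noa26}; $\beta(2)=1$~\cite[Theorem 16]{Che26}; $\beta(a)\le\frac{47}{1750}+\frac67a$~\cite[Theorem 2]{Zou26}; and $a-\beta(a)\sim a/\log_2(1/a)$ as $a\to0$~\cite[Theorem 4]{Zou26}. By the last one, for fixed $x>0$ the least $y$ with $F(x,y)\ge\sigma$ satisfies $y-\sigma\sim\sigma/\log_2(1/\sigma)$.

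Take a feasible point with value $E$, and put $X=\sum x_i$ and $y=y_1+y_2$. Then $E\le\sigma+X+y_3=1-X-(y-\sigma)$. Also $E\le\sigma+X+x_1\le2X$, because $x_2+x_3\ge\sigma$. So $3E\le2-2(y-\sigma)$, while $F(1/2,y)\ge\sigma$.

Conversely, let $y$ be least with $F(1/4,y)\ge\sigma$, and let $3X=1-(y-\sigma)$. For small $\sigma$, the three games $(X-\sigma,y)$, $(0,0)$ and $(\sigma,X-\sigma)$ are feasible and have value $2X$. This proves the first part. With concavity, it shows that $\Theta$ decreases strictly from $\Theta(0)=2/3$.

Next, let $(x,y)$ attain $\gamma^*$, and put $\sigma_0=F(x,y)$. Using only the middle game gives $\Theta(\sigma_0)\ge\gamma^*$. Substituting $x=\gamma^*-\sigma_0$ and $y=1-2x$ into $\sigma_0\le\frac{47}{1750}x+\frac67y$ gives $\sigma_0>0.177$, which proves the third part. The second follows from concavity and $2/3-\gamma^*<\sigma_0/2$.
\end{proof}

\section{Overview of the Proof}\label{sec:overview}
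This section is informal. Nest three games, with game $1$ innermost, so that there are $K=T^{x_1+x_2+x_3}$ cells in all. Each innermost round is an epoch of $K^2$ steps. The equality in~\eqref{eq:program} says that the total length is $T$. Suppose that both inequalities are tight, and let $s=T^\sigma$.

A forecaster that records individual biases runs out of memory after one play of games $1$ and $2$. It then forgets $s$ biases of size $K$ in each of the $T^{y_3}$ outer rounds, at a total cost of $sKT^{y_3}$. Alternatively, it can fill the region used by each play of game $1$. Its memory then suffices for games $2$ and $3$, but it ends with $s$ filled regions, at a total cost of $sKT^{x_1}$. The objective of~\eqref{eq:program} is the exponent of the cheaper option.

For the lower bound, we slice the games into thin layers. We follow the surviving biases upward through the layers, and apply replay whenever there are too many of them to remember. For the upper bound, we divide an arbitrary input into polylogarithmically many \emph{types}, each of which looks like a nest of games. For every type, one of the two options costs at most about $T^{\theta(\sigma)}$.

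\section{Discussion}\label{sec:discuss}
\paragraph{The power of adaptivity.} With unlimited memory, adaptive and oblivious adversaries give the same exponent~\cite{Noa26,Zou26}. Our lower bound applies to both, but our upper bound is proved only for oblivious adversaries. An adversary that sees the predictions can provoke false starts deliberately. We do not know whether this increases the exponent under a memory limit.

\paragraph{Explicit values.} Like the formula for $\gamma^*$, our formula is exact but involves the unknown function $F$. Better estimates of $F$ would locate $\sigma^*$. It also remains open to find the error up to constant factors when the memory is polylogarithmic.

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}
Fix an informed forecaster with $s\le T^{\sigma-4\eta}$ bits, and let $\mathcal E$ be its error. Continuing with all ones cannot reduce the positive part of $\Delta$, and continuing with all zeros cannot reduce the negative part. So for every sequence of means and every $t$,
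\begin{equation}\label{eq:early}
 \E\|\Delta(t)\|_1\le2\mathcal E.
\end{equation}

\subsection{Blocks and Their Classification}
Take an optimal point of~\eqref{eq:program} and put $X=\sum x_i$. Let $S_2=\min(\sigma,F_2)$ and $S_1=S_3=\sigma-S_2$, so that $S_i\le F_i$. There are $L=3/\eta$ layers. The lowest third belong to game $1$, the next third to game $2$, and the rest to game $3$. If layer $i$ belongs to game $h$, let
\[
 n_i=\lfloor T^{\eta x_h}\rfloor,\qquad m_i=\lfloor T^{\eta y_h}\rfloor,\qquad k_i=\min\{\opt(n_i,m_i),\lceil T^{\eta S_h}\rceil\}=T^{\eta S_h+o(1)}.
\]
Write $k(l,j)=\prod_{l<i\le j}k_i$ and $m(l,j)=\prod_{l<i\le j}m_i$, with empty products equal to $1$. Define
\[
 w_L=1/4,\qquad w_{i-1}=w_i/(20n_i),\qquad \tau=\lceil T^{4\eta}/w_0^2\rceil,\qquad\rho=T^\eta/w_0^2 .
\]

The input is a tree of \emph{blocks}. The root has level $L$ and center $1/2$. A block of level $i\ge1$ with center $z$ is a sequence of blocks of level $i-1$, each assigned to a cell $a\in[n_i]$. Such a child has center $z+10aw_{i-1}+U$, where the \emph{shift} $U$ is uniform on $[-w_{i-1},w_{i-1}]$ and independent of everything else. A block of level $0$ consists of either $0$ or $\tau$ bits whose mean is its center. All descendants of a level-$i$ block have centers within $w_i$ of its center.

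The shape of the tree and the cells will be deterministic, chosen from the description of the forecaster. Probabilities refer to the shifts, the bits and the random string. Each level-$i$ block will \emph{keep} at most $k_i$ children, in distinct cells. Its \emph{kept descendants} are those reached through kept children, including the block itself.

Let $\gamma_0$ be a small constant depending on $L$, and let $\gamma_{i+1}=\gamma_i^3$.

\begin{definition}[Heavy and loaded blocks]
A level-$l$ block is \emph{$(+,\gamma)$-heavy} at time $t$ if, with probability at least $\gamma$, the positive part of $\Delta(t)$ has mass at least $\gamma\rho w_l$ within $3w_l$ of its center.

For $l\le j$, a level-$j$ block is \emph{$(+,l)$-loaded} if at least $\gamma_{j+l}k(l,j)$ of its kept level-$l$ descendants are $(+,\gamma_{j+l})$-heavy when it ends. For $l>j$, we require instead that its level-$l$ ancestor be $(+,\gamma_{j+l})$-heavy at that time. The definitions for the sign ``$-$'' are symmetric.
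\end{definition}

\subsection{Auxiliary Lemmas}
The first lemma is proved in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:epoch}
Whatever precedes a level-$0$ block, one of its two possible lengths makes it loaded.
\end{lemma}

\begin{lemma}[Replay]\label{lem:replay}
Let $\Gamma$ be a random variable that includes the forecaster's random string. Suppose that, given $\Gamma$, the inputs $\omega_1,\dots,\omega_J$ on consecutive fixed time intervals are independent. Let $\Delta^i$ be the bias vector after interval $i$. There are random vectors $\hat\Delta^i$ and $u$ such that:
\begin{enumerate}
\item $|\Delta^i|\le|\hat\Delta^i|+u$ coordinatewise for all $i$, and $\E\|u\|_1\le4\mathcal E$;
\item $(\Gamma,\hat\Delta^i)$ has the same law as $(\Gamma,\Delta^i)$;
\item $\hat\Delta^i$ belongs to a list of at most $2^s$ vectors, and this list is independent of $\omega_i$ given $\Gamma$.
\end{enumerate}
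\end{lemma}
\begin{proof}
Let $M_i$ be the memory state after interval $i$. For each reachable state $M$, draw a fresh input for this interval from its law given $\Gamma$, conditioned on leading from $M_{i-1}$ to $M$. Let $\hat\omega_i$ be the draw for $M=M_i$. Let $D_i$ and $\hat D_i$ be the bias increments produced by $\omega_i$ and $\hat\omega_i$, and put $\hat\Delta^i=\Delta^{i-1}+\hat D_i$. This gives the third claim.

Given $\Gamma$ and all the $M_i$, the $2J$ inputs are independent, and $\omega_i,\hat\omega_i$ have the same law. Swapping any set of these pairs therefore preserves the joint law, which gives the second claim. For independent uniform signs $\epsilon_i$, it also gives
\[
 \textstyle\E\|\sum_i\epsilon_i(D_i-\hat D_i)\|_1=\E\|\sum_iD_i-\sum_i\hat D_i\|_1\le4\mathcal E,
\]
by~\eqref{eq:early}. Since $\E|\sum_i\epsilon_ia_i|\ge\max_i|a_i|$, we may take $u=\max_i|D_i-\hat D_i|$.
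\end{proof}

\subsection{The Scheme}
We construct the blocks in chronological order, and declare each one loaded or \emph{leaky}. Lemma~\ref{lem:epoch} handles level $0$. To build a block $B$ of level $j\ge1$, simulate an optimal player A with $n_j$ cells and $m_j$ rounds. When A chooses a cell, build a child there.
\begin{itemize}
\item If the child is leaky, build another in the same cell. After $m_j$ leaky children in total, end $B$ and declare it leaky.
\item If the child is $(\pm,l)$-loaded with $l\ge j$, end $B$. It is $(\pm,l)$-loaded too.
\item If the child is $(\pm,l)$-loaded with $l<j$, answer A with its sign.
\end{itemize}

If the game finishes, $B$ keeps $k_j$ children whose signs are preserved. At least a $1/(2L)$ fraction of them share a pair, say $(+,l)$. We claim that $B$ is $(+,l)$-loaded.

Indeed, fix a heavy level-$l$ descendant of one of these children. Consider the values within $3w_l$ of its center that have positive bias when the child ends. All later means in $B$ exceed these values by at least $w_l$. By Hoeffding's lemma and the maximal inequality for supermartingales, their total bias drops by $a$ with probability at most $e^{-8w_la}$. Since $\rho w_l^2\ge T^\eta$, half of the required mass remains, except with probability $o(1)$. The claim follows.

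Finally, we try to \emph{upgrade} $B$. As long as $k(l+1,j)\ge T^{\sigma-3\eta}$, check whether $B$ is $(\pm,l+1)$-loaded for some sign. If so, pass to that pair. If not, declare $B$ leaky and call it an \emph{$(l,j)$-leak}.

A block that is finally declared $(\pm,l)$-loaded thus has $k(l+1,j)<T^{\sigma-3\eta}$. Applying this to the children of an $(l,j)$-leak, and noting that upgrades only increase $l$, we get
\begin{equation}\label{eq:window}
 T^{\sigma-3\eta}\le k(l+1,j)\le k(l,j)\le T^{\sigma-\eta}.
\end{equation}
The input has at most $\tau\prod_i2m_i\le T^{1+5\eta}$ steps, and we pad it arbitrarily.

\subsection{Putting Everything Together}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\Theta=\sigma+X+\min(x_1,y_3)$. For $a\in[0,3]$, let $x(a)$, $y(a)$ and $S(a)$ vanish at $0$ and have slopes $x_h$, $y_h$ and $S_h$ on $[h-1,h]$. Then $\rho w_l=T^{X+x(\eta l)+\eta+o(1)}$, and $S(a+2)-S(a)=\sigma$ for $a\le1$.

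\paragraph{Case 1: the root is $(\pm,l)$-loaded.} Let $a=\eta l$. Since $k(l+1,L)<T^{\sigma-3\eta}$, we have $a>1$. The neighborhoods of the kept level-$l$ descendants are disjoint, so~\eqref{eq:early} gives $\mathcal E=\Omega(\rho w_lk(l,L))$. As $S_h\le x_h$, we have $x(a)+S(3)-S(a)\ge x_1+\sigma$. Hence $\mathcal E\ge T^{\Theta}$.

\paragraph{Case 2: the root is leaky.} By induction, for some $(l,j)$ the tree contains $\Omega(m(j,L))$ leaks with this pair. Let $\gamma=\gamma_{j+l}$. In each of these leaks, consider the kept level-$(l+1)$ descendants that have a child which is $\gamma$-heavy when the leak ends. For each, call the center of one such child a \emph{mark}. A leak has between $\gamma k(l+1,j)$ and $k(l+1,j)$ marks. Let $n$ be the total number of marks.

We first show that the marks are spread out. Put $\nu_i=k(i,j)m(j,L)$ for $l\le i\le j$, and $\nu_i=m(i,L)$ for $i>j$. A level-$i$ block contains $O(n/\nu_i)$ marks when $i>l$. We claim that
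\begin{equation}\label{eq:spread}
 \rho w_i\nu_i\ge T^{\Theta-O(\eta)}\qquad(l\le i\le L).
\end{equation}
For $i\le j$, it suffices to treat $i=l$, because $k_i\le n_i$. By~\eqref{eq:window}, we need $x(a)+y(3)-y(\eta j)\ge\min(x_1,y_3)$ for $a=\eta l$. This is clear if $a>1$. Otherwise~\eqref{eq:window} gives $\eta j<a+2$, so the left side is at least $ax_1+(1-a)y_3$.

For $i>j$, we need $x(a)+y(3)-y(a)\ge\sigma+\min(x_1,y_3)$ for $a=\eta i$. Since $S_h\le\min(x_h,y_h)$, the left side is at least $x_1+\sigma$ if $a>1$, and at least $ax_1+\sigma+(1-a)y_3$ otherwise. This proves~\eqref{eq:spread}.

Two marks whose lowest common ancestor has level $i$ are separated by an independent shift of range $2w_{i-1}$. Let $Q$ be the expected number of ordered pairs of marks within distance $w_l$, including equal pairs. Then
\[
 Q=O\Big(\sum_{i>l}\frac{n^2}{\nu_i}\cdot\frac{w_l}{w_{i-1}}\Big)\le n^2\rho w_lT^{O(\eta)-\Theta}.
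\]

For a vector $v$, let $H(v)$ be the set of points within $3w_l$ of which $|v|$ has mass at least $\gamma\rho w_l/2$. This set meets $O(\|v\|_1/(\rho w_l))$ cells of a grid of width $w_l$. Apply Lemma~\ref{lem:replay} to the level-$j$ blocks, with $\Gamma$ consisting of the random string and all shifts except those at level $l+1$. By Cauchy--Schwarz, the expected number of marks in $H(u)$ is $O(\sqrt{\mathcal EQ/(\rho w_l)})$. Suppose that $\mathcal E\le T^{\Theta-C\eta}$ for a large absolute constant $C$. This number is then $o(n)$.

Each mark belongs to a heavy block, so with probability at least $\gamma$ it lies in $H(u)\cup H(\hat\Delta^i)$, where $i$ indexes its leak. Hence the expected number of marks lying in their own $H(\hat\Delta^i)$ is at least $(\gamma-o(1))n$.

We now bound this number from above. Given $\Gamma$, the marks of a leak are independent, and each is uniform on an interval of length $2w_{l+1}$. For fixed $v$, let $N(v)$ count those in $H(v)$, and let $\pi(v)=\E[N(v)\mid\Gamma]$. Independence gives $\E[2^{N(v)}e^{-\pi(v)}\mid\Gamma]\le1$. Summing over the list in Lemma~\ref{lem:replay} and using Jensen's inequality,
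\[
 \E N(\hat\Delta^i)\le s+2\,\E\pi(\hat\Delta^i)=s+2\,\E\pi(\Delta^i).
\]
By~\eqref{eq:window}, the terms $s$ add up to $o(n)$.

The range of a mark, enlarged by $3w_l$, lies within $3w_{l+1}$ of its parent's center. If $|\Delta^i|$ has mass $\mu$ there, then the mark contributes at most $6\mu/(\gamma\rho w_{l+1})$ to $\pi(\Delta^i)$, by Markov's inequality. If the parent is not $\gamma^3$-heavy for either sign, its expected contribution is therefore at most $2\gamma^3+12\gamma^2$. Since the upgrade failed, the other parents account for at most a $2\gamma^2$ fraction of the marks. Altogether $(\gamma-o(1))n\le32\gamma^2n$, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}
Let $N=\lceil T^\eta\rceil$ and $\lambda=C\log^2T$ for a large constant $C$. The notation $\tO$ hides powers of $\log T$ that depend on $\eta$. We ignore the rounding of large quantities to integers.

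We will construct a \emph{partial forecaster}, which may decline to predict at any step and is charged only on the steps that it \emph{serves}. We also allow predictions outside $[0,1]$. Clipping these does not increase the error: if $p<0$ then $b_t-p\ge b_t\ge0$, and the case $p>1$ is symmetric.

The partial forecaster has a \emph{planner} and a \emph{bookkeeper}. The planner is a deterministic machine that reads numbers $e_t\in[0,1]$, called \emph{means}, and assigns each step one of $G$ \emph{tags}. The means come from the following lemma, proved in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:oracle}
With $O(G\log^2T)$ additional bits, one can choose each $e_t$ before seeing $b_t$ so that, on every bit sequence, the following holds with probability $1-T^{-4}$. For every tag and every $n$ consecutive steps with that tag, $|\sum(b_t-e_t)|\le\sqrt{\lambda n}$.
\end{lemma}

The bookkeeper makes the predictions. Nothing it does affects the planner or the means. We therefore fix means that satisfy Lemma~\ref{lem:oracle}, and from now on take probabilities only over the bookkeeper's coins.

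\subsection{The Planner}
\paragraph{Streams.} A \emph{stream} is a subsequence of steps with a \emph{scale} $c\ge0$ and a \emph{size} $V$. We write
\[
 \delta=N^{-c},\qquad\tau=T/V,\qquad w=\delta\sqrt\tau .
\]
Its steps are divided into at most $V$ consecutive \emph{visits}, each of at most $2\tau$ steps. A visit has a \emph{cell} $z\in\{0,\dots,N^c-1\}$, known at its first step, and all its means lie within $4\delta$ of $z\delta$. To create a stream, it is enough to supply at most $V/2$ stretches with this last property and cut them every $2\tau$ steps. The whole input is a stream with $c=0$ and $V=2$. Every stream will satisfy $w^2\ge N^5$.

The first $\tau/N$ steps of a visit form its \emph{cleaning window}. A visit that completes this window is a \emph{request}, and its remaining steps are its \emph{body}.

\paragraph{Colors and runs.} For $0\le j\le c$, the \emph{$j$-cell} of a request is $\lfloor z/N^{c-j}\rfloor$. Its \emph{lower age} at level $j$ is the number of requests since the last one whose $j$-cell was smaller by at least $50$, counting from the start of the stream if there is none. Its \emph{upper age} is symmetric. We compute these ages within a factor $1.1$, by storing the extreme cells seen since each of the last $30$ multiples of each power of two.

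The \emph{color} of a request records, for every $j$, its $j$-cell modulo $100$ and the integer parts of the base-$1.1$ logarithms of both approximate ages. A \emph{$j$-run} is a maximal sequence of requests that are consecutive within one color and share a $j$-cell.

A request is \emph{late} if it is not among the first $N$ of its $c$-run. For each color, the bodies of the late requests form a \emph{successor} stream of scale $c$ and size $2V/N$, with one stretch per $c$-run.

\paragraph{Types.} For a request that is not late, let $a_j$ be its position in its $j$-run, rounded down to a power of two. Fix $j\ge1$, a $(j-1)$-run, and a pair $(a_{j-1},a_j)$. At most $2a_{j-1}/a_j$ of the $j$-runs inside it contain a request with this pair. Treat these runs as the rounds of a game on $N$ cells, and label them by Lemma~\ref{lem:label}.

The \emph{type} of the request consists of its color, all its $a_j$, and its $c$ labels. A stream has $\tO(1)$ types. For a fixed type, let $P_j$ and $Q_j$ be the two bounds given by Lemma~\ref{lem:label}. With $d_j=\log_T(a_{j-1}/a_j)$,
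\begin{equation}\label{eq:PQ}
 P_jQ_j\le T^{2F(\eta,d_j)+o(1)}.
\end{equation}
Call a request \emph{$+$-alive at level $j$} if no later request of the stream has a $j$-cell smaller by at least $50$. Define \emph{$-$-alive} symmetrically. When the level is omitted, it is $c$. A request that is alive at one level is alive at all smaller levels.

\begin{lemma}\label{lem:count}
If a request is $+$-alive at level $j$, then all later $j$-runs of its color have larger $j$-cells. Consequently, for $g\le f$, at most $\prod_{g<j\le f}P_j$ of the $f$-runs in any $g$-run contain a request of the given type that is $+$-alive at level $f$. The same holds for the other sign, with $Q_j$ in place of $P_j$.
\end{lemma}
\begin{proof}
Suppose that request $t$ is $+$-alive and has $j$-cell $z$. Later $j$-cells of its color are at least $z$. If a later run returns to $z$, there are requests $t<t'<t''$ of this color with $j$-cells $z,z',z$, where $z'\ge z+100$. Their lower ages satisfy $A_{t''}=A_t+(t''-t)$ and $A_{t'}\le t'-t$. Ages within a color differ by a factor of at most $1.21$. Thus $A_{t'}<t''-t\le0.21A_t$, a contradiction. The $j$-run of $t$ is therefore a suffix minimum in its game, and we multiply the bounds of Lemma~\ref{lem:label}.
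\end{proof}

\subsection{Classification of Types}
\begin{lemma}\label{lem:choice}
For each type there are levels $g\le f\le c$ with the following properties. Let $P=\prod_{g<j\le f}P_j$, $Q=\prod_{g<j\le f}Q_j$ and $Z=\sqrt{PQ}$. Then $Z\le T^{\sigma+2\eta}$, and one of two alternatives holds:
\begin{itemize}
\item \emph{(Forget)} $f=c$, and the type occurs in at most $T^{\theta(\sigma)+2\eta}/(Z\sqrt\tau)$ of the $g$-runs.
\item \emph{(Fill)} $g=0$, and $Z\tau N^{-f}\le T^{\theta(\sigma)+2\eta}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\tau=T^{2X}$ and $\phi_j=F(\eta,d_j)\le\eta$. We have $c\eta\le X$ and $\sum_jd_j\le1-2X$. If $\sum_j\phi_j<\sigma$, take $g=0$ and $f=c$. There is only one $0$-run, and $X+\sum_j\phi_j\le X+F(X,1-2X)\le\gamma^*$. So the first alternative holds.

Otherwise, let $g$ be largest with $\sum_{j>g}\phi_j\ge\sigma$, and let $f$ be smallest with $\sum_{j\le f}\phi_j\ge\sigma$. Both sums are at most $\sigma+\eta$. Put
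\[
 x_1=X-f\eta,\qquad y_3=1-2X-\textstyle\sum_{j>g}d_j .
\]
If $g\le f$, let $(x_2,y_2)=((f-g)\eta,\sum_{g<j\le f}d_j)$, and otherwise let $(x_2,y_2)=(0,0)$. Set $x_3=f\eta-x_2$ and $y_1=\sum_{j>g}d_j-y_2$. By superadditivity and monotonicity, this is a feasible point of~\eqref{eq:program}.

The type occurs in at most $V/a_g\le T^{y_3}$ of the $g$-runs. If $y_3\le x_1$, then by~\eqref{eq:PQ} the levels $(g,c)$ satisfy the first alternative. Otherwise the levels $(0,f)$ satisfy the second, because $\tau N^{-f}\le T^{X+x_1}$.
\end{proof}

We describe the treatment of a type with $P\le Q$, which will store positive biases. The other case is its mirror image. Let $W=\sqrt{Q/P}$, so that $P=Z/W$ and $Q=ZW$.

\begin{definition}[Inner and terminal types]
A type is \emph{inner} if it forgets and $w\ge N^7W$. Otherwise it is \emph{terminal}.
\end{definition}

\paragraph{Planning for an inner type.} Let $\delta'=\delta/N$ and $\mu=NW\sqrt\tau$. In each request, the planner has a counter $u_p$, initially zero, for each multiple $p$ of $\delta'$ within $5\delta$ of $z\delta$. A step of the body is \emph{absorbed} by some $p$ that satisfies one of the following, if there is one:
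\begin{itemize}
\item $p\le e_t-\delta'$ and $u_p<\mu$ (an \emph{up-step});
\item $p\ge e_t+\delta'$ and $u_p>0$ (a \emph{down-step}).
\end{itemize}
We then add $e_t-p$ to $u_p$.

The steps that are not absorbed form a \emph{child} stream of scale $c+1$. We start a new stretch with each request, and also whenever the mean is more than $3\delta'$ from the first mean of the stretch. In the latter event some counter has moved by $\mu$, which takes at least $\mu/(10\delta)$ steps. So we can give the child the parameters
\[
 \tau'=\mu/(22\delta),\qquad w'^2=Ww/(22N)\ge N^5 .
\]
The child and its iterated successors are the \emph{heirs} of the inner type. Each step of an heir lies in a request of that type, called its \emph{host}. A host meets $O(\tau/\tau')=O(w/W)$ visits of each heir. The initial stream has only inner types, and every other stream is an heir.

\paragraph{Planning for a terminal type.} The \emph{bin} of cell $z$ is the value $(z-10)\delta$. The planner keeps a list of \emph{sites}. A site of level $j\in[f,c]$ is a $j$-cell, together with the bins of all the cells in it. At the end of the cleaning window of each request in the stream, the list is updated as follows.
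\begin{enumerate}
\item Delete each level-$j$ site whose $j$-cell exceeds that of the request by at least $50$.
\item For $j=c-1,\dots,f$, if a $j$-run of the type's color has just ended and its $j$-cell contains any sites, replace them by a single level-$j$ site.
\item If a $g$-run of that color has just ended, empty the list.
\item If the request has the given type, add its cell as a site of level $c$.
\end{enumerate}
Every level-$j$ site stems from a request that is $+$-alive at level $j$. By Lemma~\ref{lem:count}, no later $j$-run of the color enters it, and there are at most $P$ sites of level $f$. Sites of a level $j>f$ lie in the current $(j-1)$-run, so there are at most $N$ of them.

\paragraph{Tags.} A successor multiplies $\tau$ by $N/2$, and a child increases $c$. As $N^{2c}\le\tau\le T$, there are $\tO(1)$ streams. Each stream has one tag for its cleaning windows and one for the bodies of its terminal requests. Each counter of each inner type has one tag for up-steps and one for down-steps. Every step receives exactly one tag, and $G=\tO(N)$.

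\subsection{The Bookkeeper}
The bookkeeper records biases in \emph{books}, which are vectors indexed by the multiples of $\delta/N$ in $[-11,12]$. Each type has a nonnegative \emph{main book}. Each inner type also has a nonnegative and a nonpositive \emph{debris book}, for false starts. When a $g$-run of a type's color ends, the books of that type are reset to zero, and we pay for their contents. Let $H=\tau\delta/N^3$.

\paragraph{Pushes.} To raise the entry $v$ at $p$ to a target $v^*$, repeat the following. If $v>v^*-12$, round $v$ at random to $v^*$ or $v^*-12$, preserving its mean. If now $v=v^*$, stop. Otherwise predict $p$ and add $b_t-p$ to $v$. Lowering is symmetric.

We raise only when $p\le z\delta-10\delta$, and lower only when $p\ge z\delta+10\delta$, where $z$ is the cell of the current visit. Let $D=|p-z\delta|$. A rounding that would lose $12a$ ends the push with probability $a$. So with probability $1-T^{-4}$, no push loses more than $\lambda$ to rounding. The progress after $n$ steps is then at least
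\begin{equation}\label{eq:push}
 nD/2-\sqrt{\lambda n}-\lambda\ \ge\ nD/4-13\lambda/D .
\end{equation}
Thus a push over a distance of at most $H$ finishes within $8H/D$ steps. Its progress can be negative only during its first $O(\lambda/D^2)$ steps, and only by $O(\lambda/D)$.

\paragraph{Cleaning.} In each visit, the bookkeeper tries to perform the following pushes on all the books of the stream:
\begin{itemize}
\item lower every positive entry at $p\ge(z+10)\delta$ to $0$;
\item raise every negative entry at $p\le(z-10)\delta$ to $0$;
\item in a terminal book, raise to $H$ every bin $p\le(z-10)\delta$ that lies in a site of level below $c$.
\end{itemize}
It follows a fixed timetable, which allots $8H/D$ steps to each book and each $p$, taking the farthest values first. Unused steps are declined. The timetable has length $\tO(\tau/N^2)$, and we pad it to $A=\tau/N^{3/2}$.

The timetable starts at a \emph{hidden offset} $u$ in the cleaning window. Here $0\le u<A\lceil20\log_2T\rceil$, with probability proportional to $2^{\lfloor u/A\rfloor}$. The attempt \emph{succeeds} if the timetable is completed, which always happens in a request. It \emph{fails} if the visit ends while the timetable is running.

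\paragraph{Serving a terminal request.} In the first $\tau/N$ steps of the body, raise the bin of the request to $H$. This push starts at a fresh hidden offset.

Any push on a terminal book may be halted, either for good because its visit ends, or temporarily because its host ends. If its progress is negative at that moment, restore the entry to its starting value and move the difference to a debris book of the host's type. Such restorations only help~\eqref{eq:push}.

\paragraph{Serving an inner request.} For each counter $u_p$, choose $U$ uniformly from $[\tau/N^4]$. Starting with the $U$-th up-step of $p$, predict $p$ on its up-steps until their total bias reaches $3\mu$. From then on, predict $p$ on all the steps it absorbs. When the request ends, add the resulting bias to the main book if it is positive, and to the debris otherwise. We regard the request as the host of this debris.

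By Lemma~\ref{lem:oracle}, the first phase takes $O(\mu/\delta')=O(\tau/N^5)$ up-steps. The bias can be negative only during the first $\lambda/\delta'^2$ of them, and is always at least $-\lambda/\delta'$. In the second phase it changes by at most $\mu+20+2\sqrt{2\lambda\tau}\le2\mu$, so it stays in $[\mu,6\mu]$. Since $u_p\ge-10\delta$, down-steps outnumber up-steps by a factor of $O(N)$ at most. Hence all but $O(\tau/N^2)$ of the absorbed steps of a request are served.

\subsection{Auxiliary Lemmas}
The next three lemmas are proved in Appendix~\ref{app:upper}. Their conclusions hold simultaneously, at all times, with probability $1-O(T^{-4})$.

\begin{lemma}\label{lem:clean}
Every successful cleaning attempt reaches all its targets. An entry of an inner main book is $O(N\mu)$, and each item of debris contributes $\tO(N/\delta)$ to its book.
\end{lemma}

\begin{lemma}\label{lem:books}
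The books of a type can be stored in $N^{O(1)}Z$ bits. Their total $\ell_1$ norm is at most $N^{O(1)}Z\sqrt\tau$ if the type forgets, and at most $N^{O(1)}Z\tau N^{-f}$ if it fills.
\end{lemma}

\begin{lemma}\label{lem:serve}
On an input whose length is between $T/2$ and $T$, at least $T/N^6$ steps are served.
\end{lemma}

\subsection{Putting Everything Together}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The bias vector of the partial forecaster is the sum of the discarded and final books, minus the rounding changes. By Lemmas~\ref{lem:choice} and~\ref{lem:books}, the books contribute $T^{\theta(\sigma)+O(\eta)}$, and the memory used is $T^{\sigma+O(\eta)}$. If one of the unlikely events above occurs, the partial forecaster declines all further steps, so the memory bound always holds.

The rounding changes are martingale differences. Each has variance at most $144$ times the probability that it ends its push. A stream uses $O(N/\delta)$ values and makes $\tO(VN/\delta)$ pushes. By Cauchy--Schwarz, its rounding changes have expected $\ell_1$ norm $\tO(N\sqrt V/\delta)=\tO(N\sqrt T/w)$, which is negligible.

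It remains to serve every step. Chain $N^6$ independent copies, giving each one the steps declined by those before it. The input of a copy is independent of its own coins, so the analysis applies to it. By Lemma~\ref{lem:serve}, at most $T/2$ steps leave the chain. Repeat the construction with horizons $T/2,T/4,\dots$ until $\sqrt T$ steps remain, and predict $1/2$ on those. This multiplies the memory and the error by $O(N^6\log T)$. The total failure probability is $O(1/T)$, which adds $O(1)$ to the expected error.
\end{proof}

\begin{thebibliography}{DDF+25}
\bibitem[Che26]{Che26} E. Chen. Narrowing the sequential calibration gap from both sides. arXiv:2612.20611, 2026.
\bibitem[DDF+25]{DDF25} Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich, R. Kleinberg, and P. Okoroafor. Breaking the $T^{2/3}$ barrier for sequential calibration. In \emph{STOC}, 2025.
\bibitem[DF26]{DF26} E. Dai and M. Fishelson. Explicit asymptotic bounds for sequential calibration beyond $T^{2/3}$. arXiv:2610.07623, 2026.
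\bibitem[Fos99]{Fos99} D. P. Foster. A proof of calibration via Blackwell's approachability theorem. \emph{Games and Economic Behavior}, 29, 1999.
\bibitem[FV98]{FV98} D. P. Foster and R. V. Vohra. Asymptotic calibration. \emph{Biometrika}, 85(2), 1998.
\bibitem[GJN+22]{GJN22} V. Gupta, C. Jung, G. Noarov, M. M. Pai, and A. Roth. Online multivalid learning: Means, moments, and prediction intervals. In \emph{ITCS}, 2022.
\bibitem[Har22]{Hart} S. Hart. Calibrated forecasts: The minimax proof. arXiv:2209.05863, 2022.
\bibitem[Noa26]{Noa26} G. Noarov. Optimal sequential calibration. arXiv:2612.31356, 2026.
\bibitem[PZ23]{PZ23} B. Peng and F. Zhang. Online prediction in sub-linear space. In \emph{SODA}, 2023.
\bibitem[QV21]{QV21} M. Qiao and G. Valiant. Stronger calibration lower bounds via sidestepping. In \emph{STOC}, 2021.
\bibitem[SWXZ22]{SWX22} V. Srinivas, D. P. Woodruff, Z. Xu, and S. Zhou. Memory bounds for the experts problem. In \emph{STOC}, 2022.
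\bibitem[Zha26]{Zha26} Z. Zhang. Efficient sequential calibration with $O(T^{2/3-\epsilon})$ error bound. arXiv:2607.12928, 2026.
\bibitem[Zou26]{Zou26} Z. Zou. The exponent of sequential calibration against adaptive and oblivious adversaries. arXiv:2612.26869, 2026.
\end{thebibliography}

\appendix

\section{Deferred Proof from Section~\ref{sec:lower}}\label{app:lower}
\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
Run $\tau$ steps with mean $e\in[1/4,3/4]$, the center of the block. Let $\varphi(p)=\min(1,1/(\sqrt\tau|p-e|))$, and define
\[
 Y=\sum_t\varphi(p_t)(b_t-p_t),\quad Y'=\sum_t\mathrm{sgn}(e-p_t)\varphi(p_t)(b_t-p_t),\quad R=\sum_t\varphi(p_t)|e-p_t|\le\sqrt\tau .
\]
Then $\E Y'=\E R$. Each step with $\varphi(p_t)<1$ adds $1/\sqrt\tau$ to $R$, so the martingale $\sum_t(1-\varphi(p_t))(b_t-e)$ has second moment at most $\sqrt\tau\,\E R$. Therefore
\[
 \E|Y|\ge\E\Big|\sum_t(b_t-e)\Big|-(\sqrt\tau\,\E R)^{1/2}-\E R .
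\]
The first term is $\Omega(\sqrt\tau)$, so $\max(\E|Y|,\E|Y'|)=\Omega(\sqrt\tau)$. Both variables have second moment $O(\tau)$. By the Paley--Zygmund inequality, one of them has absolute value $\Omega(\sqrt\tau)$ with constant probability. It follows that $\sum_p\varphi(p)|\Delta_p|=\Omega(\sqrt\tau)$ with constant probability, either before or after these steps. Choose the length of the block accordingly.

Split this sum by the distance $|p-e|$, at the thresholds $w_0,\dots,w_{L-1}$. For some fixed part $l$ and sign, with probability $\Omega(1/L)$, the mass of that sign is $\Omega(\sqrt\tau/L)$ if $l=0$ and $\Omega(\tau w_{l-1}/L)$ otherwise. Both bounds exceed $\rho w_l$. All of this mass lies within $3w_l$ of the center of the level-$l$ ancestor.
\end{proof}

\section{Deferred Proofs from Section~\ref{sec:upper}}\label{app:upper}
\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
Number the steps of each tag, and consider all dyadic intervals of these numbers. Suppose that an interval of length $\ell$ has so far received $n$ steps, with $S=\sum(b_t-e_t)$. Give it the two weights $\exp(\pm S/(2\sqrt\ell)-n/\ell)$. Let $\Phi$ be the total weight, which starts at $O(GT)$.

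Since $e^{a-a^2}\le1+a$ for $|a|\le1/2$, choosing the mean $e$ increases $\Phi$ by at most $h(e)(b_t-e)$, where $|h(e)|\le\Phi$. The coefficient $h(e)$ depends only on the $O(\log T)$ intervals that the step would join.

If $h(0)\le0$, choose $0$. Otherwise, if $h(1)\ge0$, choose $1$. In the remaining case $h$ changes sign between two adjacent multiples of $1/T$, and we randomize between them so that $\E h(e)=0$. In all cases the expected increase is at most $\Phi/T$. By the maximal inequality, $\Phi$ stays below $T^{O(1)}$ with probability $1-T^{-4}$, and then $|S|=O(\sqrt\ell\log T)$ for every dyadic interval. A general interval is a union of dyadic ones, with at most two of each length.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clean}]
We may assume that no hidden offset is below $A$. If an offset $u\ge A$ fails, then $u-A$ succeeds and is half as likely. So each attempt is at most twice as likely to fail as to succeed. Fix a stream, a value $p$ and a side, and consider the visits whose cells are at least $10\delta$ from $p$ on that side. Their attempts are independent. By a union bound, we may assume that they never produce $\lambda$ failures without a success in between. By~\eqref{eq:push}, failed attempts therefore add $\tO(1/\delta)$ to an entry between two successes.

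We now show by induction on time that every entry has absolute value at most $H$ when a push on it begins, so that successful attempts reach their targets. Entries of terminal books lie in $[0,H]$ by construction.

Consider an inner type. The contribution of a request to the main book is removed by the time the request ceases to be $+$-alive. By Lemma~\ref{lem:count}, the requests contributing to one entry lie in a single $c$-run, so there are at most $N$ of them. The entry is at most $6N\mu+\tO(1/\delta)\le H$, because $w\ge N^7W$.

An item of debris has size $\tO(N/\delta)$. A host receives at most one item from each counter, and at most one from each visit of an heir that it meets. Its items thus have total size $\tO((N+w)N/\delta)=\tO(N\sqrt\tau)$. A host with cell $z$ receives negative debris only at values $p\le(z+5)\delta$, and its own cleaning has cleared all $p\le(z-10)\delta$. Hence all but the first of the hosts contributing to one negative entry share a cell. They are $-$-alive, so there are at most $N$ of them. The entry has size $\tO(N^2\sqrt\tau)\le H$. Positive debris is symmetric.
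\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:books}]
\emph{Inner types.} The current $g$-run contains at most $NP$ requests of the type that are $+$-alive. Each accounts for $O(N)$ entries of the main book, of size $O(N\mu)$. Since $P\mu=NZ\sqrt\tau$, the main book satisfies both bounds.

Debris remains only while its host is $+$-alive or $-$-alive. At a fixed time there are at most $2NZW$ such hosts, and this set does not depend on the bookkeeper's coins.

A counter can produce debris only if $U$ takes one of $\lambda/\delta'^2$ particular values. This has probability $N^{O(1)}/w^2$. A visit of an heir can produce debris for a given host only if its last step in that host falls within the first $O(\lambda/D^2)$ steps allotted to some push. In terms of the heir's parameters, there are $\tO(N/\delta^2)$ such positions in a timetable, and each offset has probability at most $1/A$. This event therefore has probability at most $N^{O(1)}/w'^2=N^{O(1)}/(Ww)$.

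A host meets $\tO(w/W)$ such visits. So the expected number of these events is at most $N^{O(1)}/W^2$ per host, and $N^{O(1)}Z$ over all the alive hosts. Different counters and offsets are independent. Each affects at most $2N$ alive hosts, since the hosts meeting one visit share a cell. A Chernoff bound and a union bound over time show that there are always at most $N^{O(1)}Z$ items. As $1/\delta\le\sqrt\tau$, both bounds follow.

\emph{Terminal types.} A site is deleted only after a successful cleaning has zeroed it, so the book vanishes outside the sites. There are $P+O(N)$ sites, each of mass $O(N^{c-f}H)=O(\tau N^{-f})$. This gives the norm bound for a type that fills. For a type that forgets, $f=c$ and $\tau\delta=w\sqrt\tau\le N^7W\sqrt\tau$, and we use $PW=Z$.

For the memory bound, call a site \emph{simple} if its entries, from left to right, have the form $H,\dots,H,v,0,\dots,0$. Cleaning keeps a site simple, because it treats the farthest values first. Consider a site created by merging. By the next request of its color, it has either been deleted or, by Lemma~\ref{lem:count}, lies far to the left of that request and has been raised entirely to $H$. So at most one site is not simple. That site was formed from $O(N)$ simple sites, and has since changed only on a prefix equal to $H$, a suffix equal to $0$, and two further entries. The book is thus described by $O(P+N)$ numbers of $O(\log T)$ bits.
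\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:serve}]
Every step ends up in a cleaning window, is absorbed, or lies in the body of a terminal request. Cleaning windows, unserved absorbed steps, and terminal bodies shorter than $\tau/N$ account for $\tO(T/N)$ steps in total. If at least $T/8$ steps are absorbed, we are done.

Otherwise, some terminal type has at least $V/\tO(1)$ requests whose bodies have length at least $\tau/N$. They occupy at least $V/\tO(N)$ distinct $c$-runs. When such a run first receives a request of this type, its bin belongs to no existing site, so its entry is zero. During the run, only the service of its own requests raises this entry, and the entry reaches $H$. Hence one of at most $N$ pushes makes progress $H/N$.

If that push serves $n$ steps, its progress is at most $14\delta n+\sqrt{\lambda n}+O(\lambda/\delta)\le15\delta n+O(\lambda/\delta)$. Since $H/N\ge N/\delta$, we get $n=\Omega(\tau/N^4)$. In total, at least $T/\tO(N^5)$ steps are served.
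\end{proof}

\end{document}
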